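\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,geometry,parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\I}{\mathcal I}
\newcommand{\Y}{\mathcal Y}

\begin{document}
\title{Sharp Popularity Bias Alignment Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a sharp form of the Popularity Bias Memorization theorem for
arbitrary item degrees and find all cases of equality. For the top-$k$
singular subspace we determine the worst possible misalignment, up to a
constant factor, for all degree sequences that satisfy a doubling condition.
For power laws, alignment with the principal singular vector is guaranteed
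uniformly in the number of items exactly when the exponent exceeds $1$.
\end{abstract}

\maketitle

\section*{Introduction}

A recommender trained on user--item interactions tends to store the item
popularity vector $r$ in the leading singular vectors of its score matrix.
Lin et al.\ \cite{LGCZHFCW} identified this \textbf{memorization} as a source
of popularity bias. For a power law $r_j\propto j^{-\alpha}$ with $\alpha>2$
they proved that the principal right singular vector $q_1$ satisfies
$\cos^2(r,q_1)\ge(2-\zeta(\alpha))/\zeta(2\alpha)$.
Lyubinin \cite[Theorem 1A]{L} extended their argument to arbitrary degrees:
\begin{equation}\label{old}
\cos^2(r,q_1)\ \ge\
\frac{\sigma_1^2\,\bigl(\sigma_1^2-\vol(\I)+r_{\max}\bigr)}{\vol_2(\I)} .
\end{equation}
Here $\sigma_1$ is the largest singular value of the interaction matrix,
$\vol(\I)=\sum r_i$ and $\vol_2(\I)=\sum r_i^2$. (We quote the form obtained
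in the proof in \cite{L}, which is stronger than the printed statement.) The
same paper gives several estimates for the span of the top $k$ singular
vectors.

Inequality \eqref{old} is informative only when $\sigma_1^2$ exceeds the total
popularity of all items but one. This is a severe restriction, since
$\vol(\I)$ is the sum of all the squared singular values. We ask how much
alignment a given popularity vector actually forces, and obtain the following
answers.
\begin{enumerate}
\item \textbf{$\Pi_1$-memorization.} Theorem \ref{t1} replaces the bracket in
\eqref{old} by a quantity computed from $\sigma_1$ and the degree histogram by
a one-line recurrence. The new bound is always positive and implies
\eqref{old}. It is attained for every popularity vector, and we describe all
extremal graphs. For power laws we locate the threshold for guaranteed
alignment at $\alpha=1$. We find the worst case exactly for $\alpha\ge2$ and
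asymptotically for $\alpha\le1$.
\item \textbf{$\Pi_k$-memorization.} Theorem \ref{t2} bounds the angle between
$r$ and the top-$k$ subspace for arbitrary degrees, and implies the
combinatorial bounds A1 and A2 of \cite{L}. Theorem \ref{t3} shows that it has
the right order for every doubling degree sequence, for $k$ up to one eighth
of the number of items. This covers all power laws.
\end{enumerate}

Our extremal graphs are built from chain graphs. Bhattacharya, Friedland and
Peled \cite{BFP} showed that chain graphs maximize $\sigma_1$ when the degrees
on one side are prescribed. Theorem \ref{t1} amounts to a lower bound for the
$\ell^1$-norm of a Perron vector. Its proof adapts the comparison and
majorization method that Chiti \cite{C} used to extend the Payne--Rayner
inequality \cite{PR} for membranes. Other bounds for this norm, in terms of
cliques or a dominating vertex, are in \cite{W,Go}. Among recent related works,
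\cite{PV} bounds the angle between the degree vector and the Perron vector
after limited rewiring of a neutral network, and \cite{Ch} finds a rank-one
popularity component in population-optimal softmax scores. Our estimates
assume no model for the interactions.

\textbf{Preliminaries} sets up the notation and the extremal graphs.
\textbf{Popularity bias memorization} proves the $\Pi_1$ theorem, then states
and discusses the $\Pi_k$ theorems. Their proofs and the power-law
computations are in the \textbf{Appendix}.

\section{Preliminaries}

\subsubsection*{Interaction matrices and volumes (following \cite{L})}
\begin{itemize}
\item The items are $\I=\{1,\dots,m\}$, $m\ge2$. A popularity vector is a
vector of integers $r_1\ge\dots\ge r_m\ge1$, and $R=r_1=r_{\max}$. The number
of items of degree $x$ is $m_x$.
\item $\Y(r)$ is the set of binary matrices $Y$, with any number of rows
(users), whose column sums are $r$. Thus $r=Y'e$, where prime denotes
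transpose and $e$ is the all-ones vector.
\item For $S\subset\I$, $r_S$ is the restriction of $r$ to $S$,
$\vol(S)=\sum_{i\in S}r_i$ and $\vol_2(S)=\|r_S\|^2$. Unmarked norms are
Euclidean for vectors and spectral for matrices.
\item The \emph{power law with exponent $\alpha>0$} is
$r_j=\lfloor Rj^{-\alpha}\rfloor$, $1\le j\le m$, where $R\ge m^\alpha$ is an
integer.
\end{itemize}

\subsubsection*{SVD and alignment}
Let $q_1,\dots,q_m$ be an orthonormal eigenbasis of $Y'Y$, with eigenvalues
$\sigma_1^2\ge\dots\ge\sigma_m^2$ and with $q_1\ge0$ (Perron--Frobenius). All
results hold for every such basis. The diagonal of $Y'Y$ is $r$, so
$\sigma_1^2\ge R$. Let $\Pi_k$ be the orthogonal projector onto the span of
$q_1,\dots,q_k$, and define $\theta_k\in[0,\pi/2]$ by
\[
\cos^2\theta_k=\frac{\|\Pi_kr\|^2}{\vol_2(\I)},\qquad
\sin^2\theta_k=\frac{\|(I-\Pi_k)r\|^2}{\vol_2(\I)} .
\]
As in \cite{L}, a trained model is identified with a truncated SVD of $Y$, so
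it has the same leading singular vectors.

\subsubsection*{Chains and stars}
A set $g$ of items forms a \emph{chain} if the user sets of its items are
nested and meet the user set of no other item. A chain of one item is a
\emph{star}. A chain contributes to $Y'Y$ a diagonal block, namely the
restriction to $g$ of
\[
N=\bigl(\min(r_i,r_j)\bigr)_{i,j\in\I}.
\]
Testing on $e$ shows that the top eigenvalue of this block is at least the
\emph{weight} $w(g)=|g|\min_{i\in g}r_i$. For every $Y\in\Y(r)$ we have
$Y'Y\le N$ entrywise.

Let $\Lambda_t$ be the top eigenvalue of the restriction of $N$ to
$\{t,\dots,m\}$, and let $v_t$ be its positive unit eigenvector, extended by
zeros. Then $\Lambda_1>\dots>\Lambda_m$ and $\Lambda_1>R\ge\Lambda_m$. Let
$Y_t\in\Y(r)$ be the matrix in which $\{t,\dots,m\}$ is a chain and all other
items are stars. If $\Lambda_t>R$, then $Y_t$ has $\sigma_1^2=\Lambda_t$ and
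$q_1=v_t$.

\section{Popularity bias memorization}

\subsection{\texorpdfstring{$\Pi_1$}{Pi1}-memorization}

For $\lambda>0$ put $\varphi_1=1$ and
\begin{equation}\label{rec}
\varphi_{x+1}=\Bigl[\varphi_x-\frac{m_x}{\lambda}\,\Phi_x\Bigr]_+,\qquad
\Phi_x=\varphi_1+\dots+\varphi_x\qquad(1\le x\le R),
\end{equation}
where $[z]_+=\max(z,0)$. Define
\[
\Psi(\lambda)=\frac{(\varphi_1+\dots+\varphi_R)^2}
{\varphi_1^2+\dots+\varphi_R^2}.
\]

\begin{thm}\label{t1}
Let $r$ be any popularity vector and $Y\in\Y(r)$.

\textbf{A.} The function $\Psi$ is nondecreasing, and
\begin{equation}\label{main}
\cos^2(r,q_1)\ \ge\ \frac{\sigma_1^2\,\Psi(\sigma_1^2)}{\vol_2(\I)} .
\end{equation}

\textbf{B.} We have $\Lambda_t\Psi(\Lambda_t)=(r'v_t)^2$ for every $t$.
Equality holds in \eqref{main} if and only if, after relabelling items of equal
degree, the support of $q_1$ is a set $\{t,\dots,m\}$ that forms a chain. In
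particular, equality holds for every $Y_t$ with $\Lambda_t>R$.

\textbf{C.} We have $\Psi\ge r_m$ and
$\sum_i\min\bigl(r_i,\Psi(\sigma_1^2)\bigr)\ge\sigma_1^2$.
\end{thm}

The proof rests on a comparison lemma.

\begin{lem}\label{comp}
Let $f_1\ge\dots\ge f_{R+1}\ge0$, $f_1>0$, and $F_x=f_1+\dots+f_x$. Suppose
that
\begin{equation}\label{sub}
f_x-f_{x+1}\le m_xF_x/\lambda\qquad(1\le x\le R).
\end{equation}
Then $F_R^2\ge\Psi(\lambda)\sum_{x\le R}f_x^2$, with equality only if
$f_x=f_1\varphi_x$ for all $x\le R$. Moreover, $f_{R+1}=0$ implies
$\varphi_{R+1}=0$.
\end{lem}

\begin{proof}
Let $\gamma(z)=z/(1+z)$, which is increasing for $z\ge0$. By \eqref{sub},
\[
\frac{f_{x+1}}{F_{x+1}}=\gamma\Bigl(\frac{f_{x+1}}{F_x}\Bigr)\ge
\gamma\Bigl(\Bigl[\frac{f_x}{F_x}-\frac{m_x}{\lambda}\Bigr]_+\Bigr),
\]
and $\varphi$ satisfies the same relation with equality. Since
$f_1/F_1=\varphi_1/\Phi_1=1$, induction gives $f_x/F_x\ge\varphi_x/\Phi_x$ for
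$x\le R+1$. This proves the last assertion. It also gives
\[
\frac{F_x}{F_R}=\prod_{x<y\le R}\Bigl(1-\frac{f_y}{F_y}\Bigr)
\le\frac{\Phi_x}{\Phi_R}\qquad(x\le R).
\]
Regard $f,\varphi$ as vectors in $\mathbb R^R$ and rescale them so that
$F_R=\Phi_R=1$. Summation by parts yields
\[
f'(\varphi-f)=\sum_{x<R}(f_x-f_{x+1})(\Phi_x-F_x)\ge0 .
\]
Thus $\|f\|^2\le f'\varphi\le\|f\|\,\|\varphi\|$. Hence
$\|f\|^2\le\|\varphi\|^2=1/\Psi(\lambda)$, with equality only if $f=\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
To a unit vector $q\ge0$ attach the sequence $f_x=\sum_{i:\,r_i\ge x}q_i$.
Then $f_{R+1}=0$ and $F_x=\sum_j\min(x,r_j)q_j$. Therefore
\begin{equation}\label{dict}
F_R=r'q,\qquad F_{r_i}=(Nq)_i,\qquad \sum_{x\le R}f_x^2=q'Nq,\qquad
f_x-f_{x+1}=\sum_{i:\,r_i=x}q_i .
\end{equation}

A: Take $q=q_1$ and $\lambda=\sigma_1^2$. Since $\lambda q=Y'Yq\le Nq$, the
$i$-th coordinate of $q$ is at most $F_{r_i}/\lambda$, and \eqref{sub}
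follows. By Lemma \ref{comp},
\begin{equation}\label{two}
(r'q)^2\ \ge\ \Psi(\lambda)\,q'Nq\ \ge\ \Psi(\lambda)\,q'Y'Yq
=\lambda\Psi(\lambda).
\end{equation}
For monotonicity, note that the sequence \eqref{rec} with any larger parameter
satisfies \eqref{sub} with parameter $\lambda$, and apply the lemma to it.

B: Take $q=v_t$ and $\lambda=\Lambda_t$. For $i\ge t$ the $i$-th coordinate of
$q$ equals $F_{r_i}/\lambda$, and the other coordinates vanish. Hence
\eqref{sub} holds for all $x$, with equality for $x<r_t$, while $f_{x+1}=0$ for
$x\ge r_t$. So $f/f_1$ solves \eqref{rec}, and \eqref{dict} gives
$(r'v_t)^2=\Lambda_t\Psi(\Lambda_t)$. If the support of $q_1$ is a chain
$\{t,\dots,m\}$, then $q_1=v_t$ and $\sigma_1^2=\Lambda_t$, so \eqref{main} is
an equality.

Conversely, assume equality throughout \eqref{two}, and let $T$ be the support
of $q=q_1$. The second equality gives $(Y'Y)_{ij}=\min(r_i,r_j)$ for
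$i,j\in T$, so the user sets in $T$ are nested. For $i\notin T$ we have
$(Y'Yq)_i=0$, so $i$ shares no user with $T$. Thus $T$ is a chain. The first
equality gives $f_x=f_1\varphi_x$ for $x\le R$. If $x<\max_{i\in T}r_i$, then
$f_{x+1}>0$, so \eqref{sub} is an equality at $x$. Every item of degree $x$
then has coordinate $F_x/\lambda>0$ and lies in $T$.

C: We have $0\le\varphi_x\le1$, and $\varphi_x=1$ for $x\le r_m$. Hence
$\Psi\ge\Phi_R\ge r_m$. Now let $\lambda=\sigma_1^2$. Lemma \ref{comp}, applied
as in A, gives $\varphi_{R+1}=0$. By Cauchy--Schwarz and $\Phi_x\le\Phi_R$, we
have $\Phi_x^2\le\min(x,\Psi(\lambda))\|\varphi\|^2$. Consequently
\[
\|\varphi\|^2=\sum_{x\le R}\Phi_x(\varphi_x-\varphi_{x+1})
\le\frac1\lambda\sum_{x\le R}m_x\Phi_x^2
\le\frac{\|\varphi\|^2}{\lambda}\sum_i\min(r_i,\Psi(\lambda)).\qedhere
\]
\end{proof}

\begin{rem}
i. Part C gives $\Psi(\sigma_1^2)\ge\sigma_1^2-\sum_{i\ge2}r_i$, so
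\eqref{main} implies \eqref{old} for every matrix. For example, if all items
have the same degree $d$, then $\Psi=d$ and \eqref{main} reads
$\cos^2\theta_1\ge\sigma_1^2/(md)$. In this case \eqref{old} is empty unless
$\sigma_1^2>(m-1)d$.

ii. If $\Lambda_t>R$, then $Y_t$ minimizes the alignment among all
$Y\in\Y(r)$ with $\sigma_1^2\ge\Lambda_t$. So the worst case is a community of
users who share the least popular items. When $\sigma_1^2$ is not one of the
$\Lambda_t$, inequality \eqref{main} is strict.

iii. Let $\kappa(r)=\min_{Y\in\Y(r)}\cos^2\theta_1$ be the alignment forced by
the degrees alone. Whenever $\Lambda_s\le R<\Lambda_t$,
\begin{equation}\label{sand}
(r'v_s)^2\ \le\ R\,\Psi(R)\ \le\ \kappa(r)\vol_2(\I)\ \le\ (r'v_t)^2 .
\end{equation}
There is always such a pair with $s=t+1$.
\end{rem}

\begin{cor}\label{c1}
Let $r$ be a power law with exponent $\alpha$.
\begin{enumerate}
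\item[(a)] If $\alpha\ge2$, then $\kappa(r)=R^2/\vol_2(\I)\ge1/\zeta(2\alpha)$.
\item[(b)] If $\alpha>1$, then every $Y\in\Y(r)$ satisfies
\[
\cos^2\theta_1\ \ge\ \frac{\alpha-1}{\alpha\,\zeta(2\alpha)}\;
4^{-\frac1{\alpha-1}}
\Bigl(\frac{\sigma_1^2}{R}\Bigr)^{\frac{2\alpha-1}{\alpha-1}} .
\]
The base $4$ is optimal: if $1<B<4$ and $\alpha>1$ is close enough to $1$, then
$\kappa(r)\le B^{-1/(\alpha-1)}$ for suitable $m$ and $R$.
\item[(c)] If $\alpha=1$, $m\to\infty$ and $R/m\to\infty$, then
\[
m\,\kappa(r)\to\frac{9\exp(\ell)}{\pi^2(1+\ell)}=1.383\ldots,\qquad
\ell=\frac{2\pi}{3\sqrt3}.
\]
\item[(d)] If $\alpha<1$, $m\to\infty$ and $R/m^\alpha\to\infty$, then
$\kappa(r)\sim m^{-\alpha}\big/\sum_{j\le m}j^{-2\alpha}$.
\end{enumerate}
\end{cor}

Part (a) removes the factor $2-\zeta(\alpha)$ from the bound of
\cite{LGCZHFCW}. By (b)--(d), $\kappa(r)$ is bounded away from zero uniformly
in $m$ and $R$ if and only if $\alpha>1$. Inequality \eqref{old} gives such a
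bound only when $\zeta(\alpha)<2$, that is, for $\alpha>1.72\ldots$

\subsection{\texorpdfstring{$\Pi_k$}{Pik}-memorization}

The remaining singular vectors may change sign, so a different argument is
needed. For $1\le k\le m$ define
\[
\beta_k=\max\Bigl\{\min_{j\le k}w(g_j):\ g_1,\dots,g_k\subset\I
\text{ disjoint and nonempty}\Bigr\},\qquad
D(\beta)=\sum_ir_i\min(r_i,\beta).
\]
The numbers $\beta_k$ depend only on $r$, are nonincreasing in $k$, and satisfy
$\beta_k\ge r_k\ge1$. They determine the largest possible singular values up to
an absolute constant.

\begin{lem}\label{pack}
$\beta_k\le\max_{Y\in\Y(r)}\sigma_k^2\le16\beta_k$.
\end{lem}

\subsubsection*{Estimate for arbitrary degrees}

\begin{thm}\label{t2}
Let $r$ be any popularity vector and $1\le k<m$.

\textbf{A.} Every $Y\in\Y(r)$ satisfies
\begin{equation}\label{topk}
\|(I-\Pi_k)r\|^2\ \le\ \inf_{\tau>0}\,(\sigma_{k+1}^2+\tau)
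\sum_i\frac{r_i^2}{r_i+\tau}\ \le\ 17\,D(\beta_{k+1}).
\end{equation}

\textbf{B.} For each $K$ with $k<K\le m$, some $Y\in\Y(r)$ satisfies
\[
\|(I-\Pi_k)r\|^2\ \ge\ \Bigl(1-\frac kK\Bigr)\sum_{i:\,r_i<\beta_K}r_i^2 .
\]
\end{thm}

\begin{rem}\label{remk}
For any $S\subset\I$ the sum in \eqref{topk} is at most
$\vol(S)+\|r_{S^c}\|^2/\tau$. Optimizing over $\tau$ gives
\begin{equation}\label{headtail}
\|(I-\Pi_k)r\|\le\sigma_{k+1}\sqrt{\vol(S)}+\|r_{S^c}\| .
\end{equation}
This implies the bounds A1 and A2 of \cite{L}, as we check in the Appendix.
The Ky Fan and linear programming bounds of \cite{L} use additional data
(spectra of submatrices, the number of users), and we claim no pointwise
comparison with them.
\end{rem}

\subsubsection*{Matching estimate for doubling degrees}
Part B accounts only for the unpopular items, whereas $D$ also charges
$\beta_{k+1}r_i$ to each popular item. The next theorem shows that this charge
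is necessary. For $\Gamma\ge2$, call $r$ \emph{$\Gamma$-doubling} if
$r_j\le\Gamma r_{2j}$ whenever $2j\le m$.

\begin{thm}\label{t3}
For every $\Gamma\ge2$ there is $c_\Gamma>0$ such that, for all
$\Gamma$-doubling $r$ and all $1\le k\le m/8$,
\[
c_\Gamma\,\frac{D(\beta_{k+1})}{\vol_2(\I)}\ \le\
\max_{Y\in\Y(r)}\sin^2\theta_k\ \le\ 17\,\frac{D(\beta_{k+1})}{\vol_2(\I)} .
\]
\end{thm}

\begin{cor}\label{c2}
Let $r$ be a power law with exponent $\alpha$, and let $1\le k\le m/8$. Up to
positive factors that depend only on $\alpha$,
\[
\max_{Y\in\Y(r)}\sin^2\theta_k\ \asymp\
\begin{cases}
k^{-\alpha},&\alpha>1,\\
\rho\,(1+\log(1/\rho)),\quad\rho=\min\{1,\ k^{-1}\log(m/k)\},&\alpha=1,\\
\min\{1,\ m^{1-\alpha}/k\}^{2-1/\alpha},&1/2<\alpha<1,\\
\log(m/k)/\log m,&\alpha=1/2,\\
1,&\alpha<1/2 .
\end{cases}
\]
\end{cor}

\textbf{Interpretation.}
\begin{itemize}
\item In the range $k\le m/8$, the corollary identifies the embedding
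dimensions at which the degrees force $\cos\theta_k\to1$. The condition is
$k\to\infty$ for $\alpha>1$, $k/\log m\to\infty$ for $\alpha=1$,
$k/m^{1-\alpha}\to\infty$ for $1/2<\alpha<1$, and $k=m^{1-o(1)}$ for
$\alpha=1/2$. For $\alpha<1/2$ no dimension in this range suffices.
\item For $\alpha>1$, disjoint stars give only the order $k^{1-2\alpha}$. In
this case the upper bound $k^{-\alpha}$ can also be deduced from
\cite[Theorem 1LP]{L}; the new point is that it is attained.
\item Sharpness refers to the class $\Y(r)$. The number of users is free, and
our extremal graphs are usually disconnected.
\end{itemize}

\section{Appendix}

\subsection{Theorem \ref{t2}}

\begin{proof}[Proof of Lemma \ref{pack}]
For the lower bound, turn $k$ disjoint sets of weight at least $\beta_k$ into
chains and the other items into stars.

For the upper bound, fix $Y$ and $\tau>\beta_k$. Let $h$ be the number of items
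with $r_i\ge\tau$. Split the other items into levels
\[
E_l=\{i:\ 2^{-l}\tau\le r_i<2^{1-l}\tau\},\qquad l\ge1,
\]
and put $s=\sum_l\lfloor2^{-l}|E_l|\rfloor$. Any $2^l$ items of $E_l$ form a
set of weight at least $\tau$. Hence $h+s\le k-1$.

Call $E_l$ heavy if $|E_l|\ge2^l$, and light otherwise. Write
$YY'=M_1+M_2+M_3$, where the three terms come from the first $h$ columns, the
heavy levels and the light levels. The rank of $M_1$ is at most $h$. A heavy
level has volume at most $2^{1-l}\tau|E_l|\le4\tau\lfloor2^{-l}|E_l|\rfloor$.
So $\operatorname{tr}M_2\le4\tau s$, and the $(s+1)$-st largest eigenvalue of
$M_2$ is at most $4\tau$.

For light levels $E_l,E_{l'}$, the corresponding block of $Y'Y$ has at most
$2^{l+l'}$ entries, each at most $2^{1-\max(l,l')}\tau$. Its norm is thus at
most $2\tau\,2^{-|l-l'|/2}$. The row-sum bound for the matrix of block norms
gives
\[
\|M_3\|\le2\tau\sum_{j\in\mathbb Z}2^{-|j|/2}=(6+4\sqrt2)\tau<12\tau .
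\]
By Weyl's inequalities, $\sigma_k^2\le\sigma_{h+s+1}^2\le0+4\tau+12\tau$. Let
$\tau\downarrow\beta_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
A: We use a regularized form of the Cauchy--Schwarz argument behind Gallot's
bound for a union of events \cite{Ga}. Put $\xi_i=r_i/(r_i+\tau)$. For a user
$u$, let $z_u$ be the largest $\xi_i$ among the items of $u$, or $0$ if there
are none. Then $\|z\|^2\le\sum_ir_i\xi_i^2$ and $r_i\xi_i\le(Y'z)_i\le r_i$.
Therefore
\[
\|z\|^2+\frac1\tau\|r-Y'z\|^2\le
\sum_i\Bigl(r_i\xi_i^2+\frac{r_i^2(1-\xi_i)^2}{\tau}\Bigr)
=\sum_i\frac{r_i^2}{r_i+\tau}.
\]
Let $v=(I-\Pi_k)r$. Then $\|Yv\|\le\sigma_{k+1}\|v\|$ and
$\|v\|^2=r'v=z'Yv+(r-Y'z)'v$. By Cauchy--Schwarz,
\[
\|v\|^4\le\bigl(\|Yv\|^2+\tau\|v\|^2\bigr)\sum_i\frac{r_i^2}{r_i+\tau}
\le\|v\|^2(\sigma_{k+1}^2+\tau)\sum_i\frac{r_i^2}{r_i+\tau}.
\]
This is the first inequality. For the second, take $\tau=\beta_{k+1}$ and use
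Lemma \ref{pack} together with $\tau r_i/(r_i+\tau)\le\min(r_i,\tau)$.

B: Let $S=\{i:r_i<\beta_K\}$. Among $K$ disjoint sets $g$ of weight at least
$\beta_K$, select the $k$ with the smallest $\vol_2(g\cap S)$. Turn these into
chains and all other items into stars. Then $\sigma_k^2\ge\beta_K$. The
coordinate vector of a star $i\in S$ is an eigenvector of $Y'Y$ with eigenvalue
$r_i<\sigma_k^2$, so $\Pi_k$ annihilates it. The squared degrees of these stars
sum to at least $(1-k/K)\vol_2(S)$.
\end{proof}

\begin{proof}[Proof of the comparison in Remark \ref{remk}]
Write $h=|S|$, $V=\vol(S)$, $\Delta=\vol(S^c)$, $s=\sigma_{k+1}^2$ and
$\eta=\Delta\sum_{j\le k}\sigma_j^{-2}-(k-h)$. The bound A1 of \cite{L}, of
which A2 is the case $h=k$, is empty unless $h\ge1$ and $\eta<1$. In that case
$h\le k$, and A1 reads
\[
\|(I-\Pi_k)r\|^2\le\eta\|r_S\|^2+2\|r_S\|\,\|r_{S^c}\|+\|r_{S^c}\|^2 .
\]
This follows from \eqref{headtail} once we show that $sV\le\eta\|r_S\|^2$.

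By Weyl's inequality, $\sigma_j^2\le\Delta$ for $j>h$; in particular
$s\le\Delta$. Taking traces gives $\sum_{j\le h}\sigma_j^2\le V+\Delta-s$.
Hence
\[
1>\eta\ge\Delta\sum_{j\le h}\sigma_j^{-2}\ge\frac{h^2\Delta}{V+\Delta-s},
\]
which forces $s<V$. Since $\|r_S\|^2\ge V^2/h$, we get
$\eta\|r_S\|^2\ge\Delta V^2/(V+\Delta-s)\ge sV$. The last step is equivalent to
$(\Delta-s)(V-s)\ge0$.
\end{proof}

\subsection{Theorem \ref{t3}}

We arrange popular items so that a part of their popularity vector lies in
singular directions below a prescribed level $\beta$. Exponential growth along
a triangular pattern is a familiar source of small singular values in binary
matrices; see \cite{GS}, and \cite{HRT} for test vectors on trees. Here we must
also match the column sums exactly and keep the left singular directions
correlated with $e$.

\begin{lem}\label{layer}
Let $x,y,\beta>0$, let $J_0,\dots,J_L$ be disjoint sets of items with union
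$J$, and put $W=2^Lx$. Define $a_{-1}=0$ and $a_l=\vol(J_l)-2a_{l-1}$. Suppose
that, for $0\le l\le L$ and $i\in J_l$,
\[
2^lx\le a_l\le\tfrac32\,2^lx,\qquad y\le r_i\le2^{l-1}x,\qquad
\vol_2(J_0)+\frac{24W}{y}\le\frac{\beta W}{81}.
\]
Then there is a binary matrix $X$ with column sums $r_J$ such that
\[
\|Qr_J\|^2\ge\frac{xy}{6\cdot81^2},
\]
where $Q$ is the spectral projector of $X'X$ for the interval $[0,\beta)$.
\end{lem}

\begin{proof}
\textbf{Step 1. The matrix.} Take disjoint sets of users $A_0,\dots,A_L$ with
$|A_l|=a_l$, and let $n=\sum a_l$. Then
\[
W\le n\le\tfrac32x(2^{L+1}-1),\qquad\vol(J_l)\le3\cdot2^lx,\qquad
|J_l|\le3\cdot2^lx/y,\qquad|J|\le6W/y .
\]
For $i\in J_l$, round $2a_{l-1}r_i/\vol(J_l)$ up or down to an integer $u_i$,
in such a way that $\sum_{i\in J_l}u_i=2a_{l-1}$. Then $0\le u_i\le r_i$.
Partition $A_l$ among the items $i\in J_l$, giving $r_i-u_i$ users to $i$.

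For $l\ge1$, also list $A_{l-1}$ twice in the same order, cut the list into
consecutive runs of lengths $u_i$, and give each $i\in J_l$ its run. No run
repeats a user, because $u_i\le2^{l-1}x\le a_{l-1}$. This defines $X$. Each
user of $A_l$ has one item in $J_l$ and, if $l<L$, two items in $J_{l+1}$.

\textbf{Step 2. A solution of $Xc=e$.} Let $c$ take the value
$c_l=(1+2(-2)^{L-l})/3$ on $J_l$. Then $c_L=1$ and $c_l+2c_{l+1}=1$, so $Xc=e$.
Since $|c_l|\le2^{L-l}$,
\[
\|c\|^2\le\sum_l4^{L-l}\cdot\frac{3\cdot2^lx}{y}\le\frac{6W^2}{xy}.
\]

\textbf{Step 3. An almost null vector of $X'$.} Let $p$ take the value
$\pi_l=(-2)^lx/a_l\in[-1,1]$ on $A_l$. Then
\[
\|p\|^2\le n,\qquad|e'p|=\frac{x\,|1-(-2)^{L+1}|}{3}\ge\frac{2n}{9}.
\]
For $i\in J_l$ with $l\ge1$ we have $(X'p)_i=u_i\pi_{l-1}+(r_i-u_i)\pi_l$.
Without the rounding of $u_i$ this would vanish, because
$2a_{l-1}\pi_{l-1}+a_l\pi_l=0$. So $|(X'p)_i|\le2$. For $i\in J_0$ we have
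$|(X'p)_i|\le r_i$. Thus
\[
\|X'p\|^2\le\vol_2(J_0)+4|J|\le\beta n/81 .
\]

\textbf{Step 4. Duality.} Let $P$ be the spectral projector of $XX'$ for
$[0,\beta)$. By Step 3, $\|(I-P)p\|^2\le\|X'p\|^2/\beta\le n/81$. Hence
\[
\frac{2n}9\le|e'p|\le\|Pe\|\,\|p\|+\|e\|\,\|(I-P)p\|\le\|Pe\|\sqrt n+\frac n9,
\]
and $\|Pe\|^2\ge n/81\ge W/81$. Since $QX'=X'P$ and $r_J=X'e$, we have
$c'Qr_J=(Xc)'Pe=\|Pe\|^2$. So $\|Qr_J\|^2\ge(W/81)^2/\|c\|^2$, and Step 2
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The upper bound is \eqref{topk}. For the lower bound put $\beta=\beta_{2k}$.
In this proof, $\lesssim$ and $\gtrsim$ hide constants that depend only on
$\Gamma$.

\textbf{Step 1. The level $\beta$.} We claim that
\begin{equation}\label{bb}
\beta_k\le8\Gamma^2\beta .
\end{equation}
Take $k$ disjoint sets of weight at least $\beta_k$. If at least half of them
have four or more items, split each of these into four nearly equal parts.
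This gives at least $2k$ sets of weight at least $\beta_k/8$. Otherwise
$r_{\lceil k/2\rceil}\ge\beta_k/3$, and two applications of the doubling
condition give $\beta\ge r_{2k}\ge\beta_k/(3\Gamma^2)$. This proves \eqref{bb}.
Hence $D(\beta_{k+1})\le8\Gamma^2D(\beta)$, and it suffices to find $Y$ with
$\|(I-\Pi_k)r\|^2\gtrsim D(\beta)$.

Let $h$ be the number of items with $r_i\ge\beta$, and let
$G=\sum_{r_i<\beta}r_i^2$. We have $h<4k$, since otherwise there would be $2k$
disjoint pairs of weight at least $2\beta$. So $2h\le m$, and the items
$h+1,\dots,2h$ have degrees in $[\beta/\Gamma,\beta)$. Therefore
\begin{equation}\label{hG}
h\beta^2\le\Gamma^2G .
\end{equation}

\textbf{Step 2. Degree classes.} For $b\ge0$ put $d_b=R\Gamma^{-b}$ and
$C_b=\{i:d_{b+1}<r_i\le d_b\}$. Let $M_b$ be the number of items with
$r_i>d_b$. Suppose that $b\ge1$ and $d_b\ge\beta$. Then $1\le M_b\le h$, and
doubling gives $r_{2M_b}>d_{b+1}$. Thus $M_{b+1}\ge2M_b$, and by induction
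$|C_b|\ge M_b\ge2^{b-1}$.

Fix $b_0=b_0(\Gamma)\ge1$ such that $2^b\ge48\Gamma^2b$ for all $b\ge b_0$.
Then
\begin{equation}\label{supply}
\vol(C_b)\ge24\Gamma b\,d_b\qquad\text{if }b\ge b_0\text{ and }d_b\ge\beta .
\end{equation}
Put $H=10^{12}\Gamma^8$, and call $b$ \emph{good} if $b\ge b_0$ and
$d_b\ge H\beta$. We claim that
\begin{equation}\label{split}
D(\beta)=G+\beta\sum_{i\le h}r_i\ \lesssim\
G+\beta\sum_{b\text{ good}}\vol(C_b).
\end{equation}
If $b_0$ is not good, all degrees are below $H\Gamma^{b_0}\beta$, and
\eqref{hG} proves the claim. If $b_0$ is good, the classes $b<b_0$ have total
volume at most $RM_{b_0}\le R|C_{b_0}|\le\Gamma^{b_0+1}\vol(C_{b_0})$. The
other classes that are not good contain only degrees below $H\beta$, and
\eqref{hG} covers their items $i\le h$. This proves \eqref{split}.

Theorem \ref{t2}B with $K=2k$ gives a matrix with $\|(I-\Pi_k)r\|^2\ge G/2$.
It remains to find a matrix that accounts for the last sum in \eqref{split}.

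\textbf{Step 3. Parameters for a good class.} Fix a good $b$ and put
$W=\vol(C_b)/12$. By \eqref{supply}, $W\ge2d_b$. The function
$x\mapsto x\min(d_b,x/2)$ exceeds $W\beta/162$ at $x=W$, and halving $x$
divides it by at most $4$. So there is $L\ge1$ such that $x=2^{-L}W$ and
$y_l=\min(d_b,2^{l-1}x)$ satisfy
\begin{equation}\label{xy}
\frac{W\beta}{648}<xy_0\le\frac{W\beta}{162}.
\end{equation}
Either $y_0=d_b\ge H\beta$, or $2y_0^2=xy_0>d_b\beta/324$. In both cases
$y_0\ge\sqrt H\beta/26$. Hence
\begin{equation}\label{ybig}
y:=y_0/\Gamma^2\ge10^4\,\Gamma^2\beta .
\end{equation}
For $0\le l\le L$, let $b(l)\ge b$ be the index with
$y_l/\Gamma<d_{b(l)}\le y_l$. All degrees in $C_{b(l)}$ lie in $(y,y_l]$, and
\eqref{supply} applies to this class.

\textbf{Step 4. Choosing the layers.} Process the good $b$ in turn. For each of
them, and for $l=0,\dots,L$ in order, add unused items of $C_{b(l)}$ to $J_l$
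until $a_l=\vol(J_l)-2a_{l-1}$ is at least $2^lx$. Each item has degree at most
$2^{l-1}x$. So $a_l\le\frac32 2^lx$, and the volume of $J_l$ stays strictly
below its \emph{budget} $3\cdot2^lx$.

No class $C_{b'}$ runs out of items. Indeed, the layers belonging to $b'$
itself, if it is good, have total budget less than $\vol(C_{b'})/2$, by the
choice of $W$. If $b<b'$, a layer of $b$ draws on $C_{b'}$ only when
$2^{l-1}x<\Gamma d_{b'}$. These layers of $b$ have total budget at most
$12\Gamma d_{b'}$. The sum over all $b<b'$ is at most $12\Gamma b'd_{b'}$,
which is at most $\vol(C_{b'})/2$ by \eqref{supply}.

By \eqref{xy}, \eqref{ybig} and $\beta\ge1$,
\[
\vol_2(J_0)+\frac{24W}y\le\frac32xy_0+\frac{24W}{10^4}
\le\frac{W\beta}{108}+\frac{W\beta}{324}=\frac{W\beta}{81}.
\]
So Lemma \ref{layer} applies. For each good $b$ it gives a matrix $X_b$ with
$\|Qr_J\|^2\gtrsim xy\gtrsim\beta\vol(C_b)$. These matrices use disjoint sets
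of items.

\textbf{Step 5. Assembly.} By \eqref{bb} and \eqref{ybig}, all items used so
far have degree greater than $\beta_k\ge r_k$. There are fewer than $k$ such
items. Hence, among $2k$ disjoint sets of weight at least $\beta$, at least $k$
contain none of them. Let $Y$ be the direct sum of the matrices $X_b$, chains
on $k$ such sets, and stars on the remaining items.

The chains give $\sigma_k^2\ge\beta$, so $\Pi_k$ annihilates all eigenvectors
of $Y'Y$ with eigenvalue below $\beta$. Therefore
\[
\|(I-\Pi_k)r\|^2\gtrsim\beta\sum_{b\text{ good}}\vol(C_b).
\]
By \eqref{split}, either this matrix or the one from Step 2 satisfies
$\|(I-\Pi_k)r\|^2\gtrsim D(\beta)$.
\end{proof}

\subsection{Power laws}

\begin{proof}[Proof of Corollary \ref{c1}]
\textbf{Part (a).} The Frobenius norm gives
\[
\Lambda_2^2\le\sum_{j\ge2}(2j-3)r_j^2\le R^2\bigl(2\zeta(3)-3\zeta(4)+1\bigr)
<0.16\,R^2 .
\]
Thus $\Lambda_2\le R/2$. The first coordinate of $q_1$ is then positive, since
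otherwise $\sigma_1^2\le\Lambda_2<R$. So $q_1$ is proportional to $(1,z)$ with
$z\ge0$. Let $\tilde r=(r_2,\dots,r_m)'$. Pair rows $2,\dots,m$ of the
eigenvalue equation with $z$ and use $Y'Y\le N$. This gives
$\sigma_1^2\|z\|^2\le\tilde r'z+\Lambda_2\|z\|^2$, so $R\|z\|^2\le2\tilde r'z$.
Hence
\[
(r'q_1)^2=\frac{(R+\tilde r'z)^2}{1+\|z\|^2}\ge R^2 .
\]
Equality holds when all items are stars.

\textbf{The inequality in (b).} Let $p=Yq_1/\sigma_1\ge0$ and
$\omega=(e'p)^2$, so that $(r'q_1)^2=\sigma_1^2\omega$. Arrange the entries of
$p$ in decreasing order as a step function on $(0,\infty)$, with steps of
length one and extended by zero. Let $P(x)$ be its integral over $(0,x)$. Then
$P^2\le\omega$, and Hardy's inequality \cite[Theorem 327]{HLP} gives
$\int_0^\infty P(x)^2x^{-2}\,dx\le4\|p\|^2=4$.

For $j-1<s\le j$ we have $0\le(Y'p)_j\le P(r_j)\le P(Rs^{-\alpha})$. So, for
any $x_0>0$,
\[
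\sigma_1^2\le\int_0^\infty P(Rs^{-\alpha})^2\,ds
=\frac{R^{1/\alpha}}{\alpha}\int_0^\infty\frac{P(x)^2}{x^{1+1/\alpha}}\,dx
\le\Bigl(\frac R{x_0}\Bigr)^{1/\alpha}\Bigl(\frac{4x_0}{\alpha}+\omega\Bigr).
\]
Here we used Hardy's inequality on $(0,x_0)$ and $P^2\le\omega$ on
$(x_0,\infty)$. Take $x_0=\nu\omega/4$ with $\nu=\alpha/(\alpha-1)$. Then
$\sigma_1^2\le(4R)^{1/\alpha}(\nu\omega)^{1/\nu}$, that is,
$\omega\ge\nu^{-1}(4R)^{-1/(\alpha-1)}\sigma_1^{2\nu}$. It remains to use
$\vol_2(\I)\le R^2\zeta(2\alpha)$.

\textbf{Part (c).} For $K>1$, consider the integral operator with kernel
$1/\max(u,v)$ on $L^2[1/K,1]$. The kernel is positive, so the top eigenvalue
$\lambda(K)$ is simple, has a positive unit eigenfunction $\psi_K$, and is
strictly increasing in $K$. Put $a(K)=\bigl(\int\psi_K(u)u^{-1}du\bigr)^2$.

Extend all kernels by zero to $(0,1)^2$. If symmetric kernels converge in
$L^2$ and the limit has a simple top eigenvalue, then the top eigenvalues and
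the nonnegative unit top eigenfunctions converge. Hence $\lambda$ and $a$ are
continuous. For $t=\lceil m/K\rceil$, the step kernels with values $mN_{ij}/R$,
$i,j\ge t$, on the grid of mesh $1/m$ converge to the kernel above. Therefore
\[
\Lambda_t/R\to\lambda(K),\qquad m\,(r'v_t)^2/R^2\to a(K).
\]

Let $K_0=\exp(\ell)$ and
$F(x)=\sqrt x\,\sin\bigl(\frac{\sqrt3}2\log x+\frac\pi3\bigr)$. Then $F>0$ on
$[1,K_0]$, $F''=-F/x^2$, $F'(1)=F(1)$ and $F'(K_0)=0$; in this paragraph primes
on $F$ are derivatives. Integrating twice gives
\[
F(x)=\int_1^{K_0}\min(x,y)F(y)\,y^{-2}\,dy .
\]
So $F(1/u)$ is a positive eigenfunction with eigenvalue $1$. Thus
$\lambda(K_0)=1$ and
\[
a(K_0)=\frac{F(K_0)^2}{\int_1^{K_0}F(y)^2y^{-2}\,dy}
=\frac{3K_0/4}{(1+\ell)/2}.
\]
Apply \eqref{sand} with $s=\lceil m/K_1\rceil$ and $t=\lceil m/K_2\rceil$,
where $1<K_1<K_0<K_2$. Let $m\to\infty$, and then let $K_1,K_2\to K_0$. Since
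$\vol_2(\I)\sim\pi^2R^2/6$, we obtain $m\,\kappa(r)\to6a(K_0)/\pi^2$.

\textbf{Optimality in (b).} The test function $u^{-1/2}$ gives
$\lambda(K)\ge4-8/\log K$. Fix an integer $K$ and a number $B_1$ with
$B<B_1<\lambda(K)$. Put $t=\lceil B_1^{1/(\alpha-1)}\rceil$ and $m=Kt$, and take
$R\ge m^{\alpha+1}$. Then $r_j\ge(1-1/m)Rm^{1-\alpha}/j$ for $j\le m$.

As $\alpha\downarrow1$, we have $t\to\infty$ and $m^{\alpha-1}\to B_1$. By the
kernel convergence above, $\liminf\Lambda_t/R\ge\lambda(K)/B_1>1$. For $\alpha$
close to $1$, \eqref{sand} and Cauchy--Schwarz now give
\[
\kappa(r)\le R^{-2}\sum_{j\ge t}r_j^2\le2/t\le B^{-1/(\alpha-1)} .
\]

\textbf{Part (d).} Let $t=m-\lfloor R/r_m\rfloor$. Since
$R/r_m\sim m^\alpha=o(m)$, we have $t\sim m$ and $r_t\sim r_m$. The set
$\{t,\dots,m\}$ has weight greater than $R$, so $\Lambda_t>R$. By \eqref{sand}
and Theorem \ref{t1}C,
\[
Rr_m\le\kappa(r)\vol_2(\I)\le\sum_{j\ge t}r_j^2\sim Rr_m .
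\]
Finally, $r_j\sim Rj^{-\alpha}$ uniformly in $j\le m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
We have $\frac12Rj^{-\alpha}\le r_j\le Rj^{-\alpha}$, so $r$ is
$2^{\alpha+1}$-doubling and Theorem \ref{t3} applies. We claim that
$\beta_{k+1}\asymp R\tau$, where
\[
\tau=k^{-\alpha}\quad(\alpha>1),\qquad\tau=\rho\quad(\alpha=1),\qquad
\tau=m^{1-\alpha}/k\quad(\alpha<1).
\]
For the upper bounds, put $h=\lfloor k/2\rfloor$. Among $k+1$ disjoint sets, at
least $k+1-h$ avoid the first $h$ items. Since $w(g)\le\vol(g)$, this gives
$(k+1-h)\beta_{k+1}\le\sum_{j>h}r_j$. For $\alpha=1$ we also use
$w(g)\le|g|\,r_{|g|}\le R$.

For the lower bounds, use singletons if $\alpha>1$, and $k+1$ sets of size
$\lfloor m/(k+1)\rfloor$ if $\alpha<1$. If $\alpha=1$, put
$A=\lfloor\log_2(m/k)\rfloor\ge3$ and $s=\lceil(k+1)/A\rceil\le k$. Split each
interval of items $(2^ak,2^{a+1}k]$, $0\le a<A$, into $s$ nearly equal parts.
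This gives at least $k+1$ sets of weight at least $R/(8s)\asymp R\rho$, and
proves the claim.

It follows that
\[
D(\beta_{k+1})\asymp R^2\sum_{j\le m}j^{-\alpha}\min(j^{-\alpha},\tau).
\]
Split the sum at $j=\tau^{-1/\alpha}\le m$ and divide by
$\vol_2(\I)\asymp R^2\sum_{j\le m}j^{-2\alpha}$. This gives the five cases.
\end{proof}

\end{document}
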